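\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{Oracle variable selection under support-blind contamination in ultra-high dimensional Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variable selection in sparse linear regression when a fixed fraction $\eps<1/2$ of the observations are outliers of arbitrary leverage. In the worst case such outliers hide coefficients of order $\sigma\eps$, and polynomial-time methods are believed to need about $s^2$ observations for $s$ relevant covariates. We prove that both obstacles disappear when the support is placed uniformly at random and the outliers are built without access to it or to the clean covariates. We assume independent standard Gaussian covariates, Gaussian errors, a coefficient of determination bounded away from $0$ and $1$, and $\log p\ge(\log n)^8$. A procedure running in time polynomial in $p$ then selects exactly the true model, with probability tending to one, once the nonzero coefficients exceed $C\sigma\sqrt{\log p/n}$. This is the order required for clean data, and it allows $s$ of order $n/\log p$. When the outliers replace whole observations, the estimation error has the oracle order $\sigma\sqrt{s/n}$. The method uses the irrelevant covariates as controls for the outliers.
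\end{abstract}

\noindent\textbf{Keywords:} high-dimensional linear regression; leverage points; Huber contamination; oracle property; semi-random models.

\noindent\textbf{AMS Code:} primary 62F35; secondary 62J07.

\section{Introduction}

Consider the linear regression model (LRM)
\begin{equation}\label{lrm}
y_i^\circ=\beta^Tx_i^\circ+e_i,\qquad x_i^\circ\sim N(0,I_p),\qquad e_i\sim N(0,\sigma^2),\qquad i=1,\dots,3n,
\end{equation}
with all $x_i^\circ$ and $e_i$ independent. The sample size is written as $3n$ because the sample will be split into three parts. The vector $\beta$ has support $S$ of size $s$, and $p$ may be as large as $\exp(n^l)$ for some $l\in(0,1)$. Folded concave penalties \cite{FL} and the adaptive LASSO \cite{Zou} were introduced to find $S$ and to estimate $\beta$ as if $S$ were known.

Robust versions of these methods change the loss function \cite{FFB,Loh,GM}. In particular, Ghosh, Jaenada and Pardo \cite{GJP} combine adaptive penalties with the density power divergence (DPD) of Basu et al.\ \cite{BHHJ}. Their aim is a computationally feasible selector that has the oracle property and withstands both response outliers and leverage points. They study robustness through the influence function, and their oracle theorems concern uncontaminated samples. This leaves open whether the oracle property can hold on a sample in which a fixed fraction of the observations are outliers.

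Worst-case theory suggests that it cannot. In Huber's model $(1-\eps)P_\beta+\eps Q$, two coefficient vectors at distance $c\sigma\eps$ can produce the same data \cite{CGR,Gao}. Consistent estimation is then impossible, and so is the selection of weak signals. There is also a computational obstacle. The polynomial-time methods of \cite{BDLS,LSLC} use of order $s^2\log p$ observations, and Brennan and Bresler \cite{BB} derive the need for about $s^2$ from a variant of the planted clique conjecture. Consistency at a fixed $\eps$ is known when the covariates are clean. The rate is the usual one for additive response outliers that are independent of the design \cite{SBRJ,dOrsi}, and it is logarithmic for response outliers that depend on the design \cite{DGKPX}.

In these lower bounds, $Q$ is designed for the particular $\beta$. A faulty batch or a foreign subpopulation is not designed in that way. We therefore fix the outliers first, with no restriction on their values, and ask what is possible for most supports. Our contributions are as follows.
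\begin{itemize}
\item Firstly, when $p$ is large, a test on the rows of the design forces the surviving outliers to behave like Gaussian noise on the unknown support, as far as low-degree polynomials can tell (Theorem \ref{thm:transfer}).
\item Secondly, let $\eps<1/2$, let $\log p\ge(\log n)^8$, and let the coefficient of determination be bounded away from $0$ and $1$. Then a random support is recovered exactly at the clean-data signal strength $C\sigma\sqrt{\log p/n}$. Unless some responses are replaced while their covariates are kept, $\beta$ is estimated at the oracle rate (Theorem \ref{thm:main} and Corollary \ref{cor}).
\item Finally, under the same conditions the selector is computed in time polynomial in $p$, even for $s$ of order $n/\log p$ (Theorem \ref{thm:alg}).
\end{itemize}
We know of no earlier procedure, efficient or not, that selects vanishing signals exactly under a fixed fraction of unrestricted leverage points.

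The results are asymptotic, they use the exact Gaussian law of the covariates, and the constants are not meant for practice. By the lower bounds above, some exceptional supports cannot be avoided.

Several tools are borrowed. We use inverse moments as in Li \cite{Li}, negative controls in the spirit of \cite{GS}, and moment tests as in testable learning \cite{GKK}. The screening argument is that of the scenario approach \cite{CC}, and the pruning step is a nonnegative garrote \cite{Br}. Lemma \ref{lem:maurey} follows the method of Rudelson and Vershynin \cite{RV}. Ky Fan norms were used for trimming in \cite{CMY}; we trim columns where they trim observations.

Section \ref{sec:proc} defines the contamination model and the estimator. Section \ref{sec:rob} explains its robustness, Section \ref{sec:oracle} gives its oracle properties, and Section \ref{sec:alg} shows how to compute it. The proofs are in the Appendix.

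\section{The contamination model and the proposed procedure}\label{sec:proc}

Fix $b\in\R^s$ with nonzero entries. Let $\pi$ be a uniformly random injection of $\{1,\dots,s\}$ into $\{1,\dots,p\}$, with range $S$. Put $\beta_{\pi(l)}=b_l$, and $\beta_j=0$ for $j\notin S$.

\begin{definition}[Support-blind contamination]\label{def}
The adversary knows $b$, $\sigma$ and the procedure. Before $\pi$ and the data are drawn, it fixes disjoint sets of rows $F,E_Y,E_X$ of total size at most $3\eps n$, and a set $\cC$ of at most $n$ columns. It then makes three kinds of changes.
\begin{itemize}
\item[(i)] For $i\in F$, it replaces the whole observation by an arbitrary function of the vector $y^\circ$ of all clean responses.
\item[(ii)] For $i\in E_Y$, it replaces the response by an arbitrary function of $y^\circ$.
\item[(iii)] It adds arbitrary fixed numbers to the covariate cells in $E_X\times\cC$.
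\end{itemize}
It may randomize, independently of everything else. We observe the resulting pairs $(x_i,y_i)$.
\end{definition}

Change (i) covers Huber's model, at any level below $\eps$, with any $Q$ that does not depend on $\pi$. For example, the outliers may follow a rival sparse regression, or give many irrelevant covariates the same marginal correlations as the relevant ones. Changes (ii) and (iii) are the kinds of $Y$-outliers and $X$-outliers simulated in \cite{GJP}.

Write $V=\|b\|^2+\sigma^2$ and $\rho=\|b\|^2/V$. The procedure is given $\eps$, a number $r>0$ with $r\le\rho\le1-r$, and an even integer $q$. It does not need $s$ or $\sigma$. Put
\[
\omega=n^{10/q}\log^2n,\qquad \lambda=C_0\sqrt{\frac{\log p}{n}}+\frac{\omega^2}{\sqrt n},\qquad C_0=\frac{400}{(1-2\eps)\sqrt r},\qquad \eta=\frac1{\log\log n}.
\]
The procedure rests on two identities for clean observations. When $V=1$,
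\begin{equation}\label{inv}
E[x^\circ\mid y^\circ]=y^\circ\beta,\qquad E[x^\circ x^{\circ T}-I\mid y^\circ]=(y^{\circ2}-1)\beta\beta^T.
\end{equation}
The first is used to find candidates. The second says that relevant covariates interact with one another. The adversary can create false candidates, but it cannot make them interact with covariates that it has not located.

\paragraph{Step 1 (rows).} Delete every row with a covariate larger than $n$ in absolute value. Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. For each multi-index $\alpha$ on the remaining rows with $1\le|\alpha|\le3q$, check whether
\begin{equation}\label{check}
\Big|\frac1p\sum_{j=1}^p\prod_iH_{\alpha_i}(x_{ij})\Big|\le p^{-1/4}.
\end{equation}
Delete all rows that occur in a failed check, and let $K$ be the set of rows left. Split $\{1,\dots,3n\}$ at random into three parts of size $n$, and let $K_1,K_2,K_3$ be their intersections with $K$.

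\paragraph{Step 2 (screening).} Let $X_k$ be column $k$ restricted to $K_1$. Draw a list $J$ of $\lceil p/n^2\rceil$ independent uniform column indices. Let $a$ be the Euclidean projection of $(\operatorname{sign}y_i)_{i\in K_1}$ onto
\[
\{a:\ |\langle a,X_j\rangle|\le n\lambda\text{ for all }j\in J\}.
\]
Put $m_k=\langle a,X_k\rangle/n$ and $T_1=\{k:\ |m_k|>\lambda,\ \sum_{i\in K_1\cup K_2}x_{ik}^2\le3n\}$.

\paragraph{Step 3 (pruning).} Let $z$ minimize
\begin{equation}\label{garrote}
\frac1{2n}\Big\|\sum_{k\in T_1}z_km_kX_k\Big\|^2-4\sum_{k\in T_1}z_km_k^2\qquad\text{over }[0,1]^{T_1},
\end{equation}
and put $T=\{k:z_k=1\}$. From now on $m$ denotes $(m_k)_{k\in T}$. For $A\subseteq T$, let $\Pi_A$ be the coordinate projection and $m_A=\Pi_Am$.

\paragraph{Step 4 (selection).} For each $\tau\in\{|y_i|:i\in K_2\}$, form
\[
M=\frac1n\sum_{i\in K_2}\one\{|y_i|\le\tau\}(x_{iT}x_{iT}^T-I),\qquad B=f(M),\qquad f(t)=\frac t{\sqrt{2+t}}.
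\]
Note that $M\succeq-I$. Let $t$ range over the multiples of $\eta^2$ in $[-1,-(1-2\eps)r/4]$. Write $Z=\operatorname{diag}(z)$, and let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest eigenvalues. Define the convex set
\[
\cP_{\tau,t}=\Big\{z\in[0,1]^T:\ |((M-tI)Zm)_k|\le\eta|m_k|\ \text{ for all }k,\quad \|BZB\|_{(2)}\le f(t)^2+\eta\Big\}.
\]
For $z=\one_A$, these constraints say that $m_A$ is nearly an eigenvector of $M$ and that the columns in $A$ carry no other structure.

A further statistic separates the majority regression from a rival one. Let $\widehat\mu$ be the median of all the $|y_i|$. Since $\eps<1/2$, there are $c_1,c_2>0$, depending only on $\eps$, with $\widehat\mu/\sqrt V\in[c_1,c_2]$ with probability tending to one. Let $N\sim N(0,1)$ and $\eta_0=(1-2\eps)/4$. Choose $L$ with $P(|N|>Lc_1)\le\eta_0$, and then an integer $\ell\ge1$ with
\[
E\big(Lc_2+\sqrt{1-r}\,|N|\big)^{2\ell}\le\eta_0EN^{2\ell}.
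\]
This is possible by Minkowski's inequality, because $(EN^{2\ell})^{1/(2\ell)}\to\infty$. Put
\[
D(A)=\frac1{nEN^{2\ell}}\sum_{i\in K_3}\one\{|y_i|\le L\widehat\mu\}\Big(\frac{x_{iT}^Tm_A}{\|m_A\|}\Big)^{2\ell}.
\]
A nonempty $A\subseteq T$ is \emph{admissible} if $D(A)\le1/2$ and $\one_A\in\cP_{\tau,t}$ for some $(\tau,t)$. The selected model $\widehat S$ is any admissible set. If there is none, we return $\widehat S=\emptyset$ and $\widehat\beta=0$.

\paragraph{Step 5 (estimation).} Let $\widehat v=m_{\widehat S}/\|m_{\widehat S}\|$, extended by zeros. With the DPD-type weights $h_i=\exp\{-y_i^2/(2\widehat\mu^2)\}$, put
\[
\widehat\beta=\widehat\mu^2\,\frac{\sum_{i\in K_2}h_i\{1-(x_i^T\widehat v)^2\}}{\sum_{i\in K_2}h_iy_i\,x_i^T\widehat v}\;\widehat v .
\]

\section{Robustness: Irrelevant Covariates as Controls}\label{sec:rob}

A bounded loss does not remove the bias caused by support-blind outliers. Suppose that a fraction $\eps$ of the rows have standard Gaussian covariates and $y=x_1$, and that $1\notin S$. Let $\psi(u)=ue^{-\gamma u^2/(2\sigma^2)}$ be the DPD score. Gaussian integration by parts gives
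\[
E\big[x_1\psi(y-\beta^Tx)\big]=\eps\{1+\gamma(1+\|b\|^2)/\sigma^2\}^{-3/2}\neq0 .
\]
Our procedure uses a different mechanism. Seen from an outlying row, the relevant columns are a random sample of all the columns, and Step 1 examines the population from which that sample is drawn.

To state this, assume $V=1$, which costs nothing because the procedure is scale equivariant. We also condition on the adversary's own randomness. Let $U$ and $X^0$ be independent standard Gaussian matrices of sizes $3n\times s$ and $3n\times p$, and let $y^\circ=Ub+e$. The clean design is $X^0$ with column $\pi(l)$ replaced by column $l$ of $U$, for each $l$.

Let $W=(w_{ij})$ be the result of applying the adversary's covariate changes to $X^0$. It agrees with the observed design outside $S$. Let $\cF$ be generated by $y^\circ$, $X^0$, $J$ and the split. Then $W$ and $y$ are $\cF$-measurable, and $\pi$ is independent of $\cF$.

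Put $\Lambda=(I-bb^T)^{1/2}$. Define $\gamma_i=\Lambda^{-1}(U_i-y_i^\circ b)$ for $i\notin F$, and $\gamma_i=(w_{i\pi(l)})_{l\le s}$ for $i\in F$. We identify $S$ with $\{1,\dots,s\}$ through $\pi$. If $S\cap\cC=\emptyset$, then
\begin{equation}\label{rep}
x_{iS}=y_i^\circ b+\Lambda\gamma_i\quad(i\notin F),\qquad x_{iS}=\gamma_i\quad(i\in F).
\end{equation}
The $\gamma_i$ with $i\notin F$ are independent standard Gaussian vectors, independent of $\cF$ and $\pi$.

Let $K^*$ consist of the rows of $F$ that survive when Step 1 is applied to $F$ alone, the rows of $E_X$ with $\max_{k\in\cC}|w_{ik}|\le n$, and all rows outside $F\cup E_X$. For a polynomial $P$ in $(\gamma_i)_{i\in K^*}$, let $\|P\|_G$ be its $L^2$ norm when \emph{all} of its arguments are independent standard Gaussian variables.

\begin{theorem}\label{thm:transfer}
Let $q$ be even, $2\le q\le\log n$, $n^{25q}\le p\le e^n$ and $s\le n$. Under support-blind contamination, $P(K=K^*)\to1$. For all large $n$, every polynomial $P$ in $(\gamma_i)_{i\in K^*}$ with degree at most $3q/2$ and $\cF$-measurable coefficients satisfies
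\[
E[P^2\mid\cF]\le2\|P\|_G^2 .
\]
\end{theorem}

\section{Oracle Consistency}\label{sec:oracle}

We use the following assumptions. The numbers $\eps\in(0,1/2)$ and $r\in(0,1/2)$ are fixed. Everything else may vary with $n$.
\begin{itemize}
\item[(A1)] The data follow the LRM \eqref{lrm}, with a random support and contamination as in Definition \ref{def}.
\item[(A2)] $r\le\rho\le1-r$.
\item[(A3)] $q$ is even, $4\ell\le q\le\log n$, and $p\ge n^{25q}$.
\item[(A4)] $\min_l|b_l|\ge C_1\sigma\lambda$, for a sufficiently large constant $C_1=C_1(\eps,r)$.
\end{itemize}

\begin{theorem}\label{thm:main}
Under (A1)--(A4), the following hold uniformly over the parameters and the adversary.
\begin{itemize}
\item[(a)] With probability tending to one, $S$ is the only admissible set, so that $\widehat S=S$.
\item[(b)] $\big\|\widehat v-\beta/\|\beta\|\big\|=O_P(\sqrt{s/n})$.
\item[(c)] If $E_Y=\emptyset$, then $\|\widehat\beta-\beta\|=O_P(\sigma\sqrt{s/n})$.
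\end{itemize}
\end{theorem}

The probabilities include the draw of $\pi$. By Markov's inequality, for each adversary, selection succeeds with probability $1-o(1)$ for all but a fraction $o(1)$ of the placements of $b$.

\begin{corollary}\label{cor}
Assume (A1) and (A2). For a suitable $q$, the conclusions of Theorem \ref{thm:main} hold in each of the following cases.
\begin{itemize}
\item[(a)] $\log p\ge(\log n)^8$ and $\min_l|b_l|\ge C(\eps,r)\,\sigma\sqrt{\log p/n}$.
\item[(b)] $\min_l|b_l|\ge\sigma n^{-1/2+\nu}$ for a fixed $\nu\in(0,1/2)$, and $p=n^k$ for a fixed integer $k\ge k_0(\eps,r,\nu)$.
\end{itemize}
\end{corollary}

For (a), take $q=2\lfloor(\log n)/2\rfloor$, so that $\omega^2=O(\log^4n)$. For (b), take a fixed even $q\ge\max(4\ell,40/\nu)$. Case (a) allows $s$ of order $n/\log p$. Case (b) allows $s$ of order $n^{1-2\nu}$ in polynomial dimension.

The next result shows that the order of the threshold and the range of $\eps$ cannot be improved. It also shows why the adversary is denied access to the clean covariates.

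\begin{proposition}\label{prop}
Let $p\to\infty$ and $s=o(p)$.
\begin{itemize}
\item[(a)] If $\min_l|b_l|\le\frac14\sigma\sqrt{\log p/n}$, no selector is consistent, even on clean data.
\item[(b)] If $\eps=1/2$ and $n$ is even, no selector is consistent against all support-blind adversaries.
\item[(c)] Suppose that the adversary may also add a multiple of one randomly chosen covariate to the responses in $E_Y$. If $0<b_*=o(\sigma n^{-1/4})$, no selector is consistent for both $b$ and $(b,b_*)$.
\end{itemize}
\end{proposition}

\section{Computational algorithm}\label{sec:alg}

Step 1 takes $p\,n^{O(q)}$ operations, which is polynomial in $p$ by (A3). Steps 2 and 3 are convex quadratic programs. As usual, we count a convex quadratic or semidefinite program as a polynomial-time step. It remains to find an admissible set without searching through the subsets of $T$.

\medskip\noindent\textbf{Algorithm 1.} For each $\tau$ in Step 4, do the following.
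\begin{enumerate}
\item With $d=\lceil\eta^{-3}\rceil$, maximize $\sum_kz_km_k^2-\eta\|BZB\|_{(d)}$ over $z\in[0,1]^T$. Let $\mathcal U$ be spanned by $d$ leading eigenvectors of $BZB$, or let $\mathcal U=\R^T$ if $|T|<d$.
\item Take an $\eta$-net of the ball of radius $3$ in $\mathcal U$. For each net point $u$ and each $t$ with $\cP_{\tau,t}\ne\emptyset$, start from $A=\{k:u_k/m_k\ge1/2\}$.
\item Repeat $\lceil\log n\rceil$ times: let $z$ minimize $\sum_km_k^2|z_k-\one_A(k)|$ over $\cP_{\tau,t}$, and replace $A$ by $\{k:z_k\ge1/2\}$.
\item If the final $A$ is admissible, output it and stop.
\end{enumerate}
The optimization problems here are semidefinite programs. A grid gives a net with $(C\sqrt d/\eta)^d=n^{o(1)}$ points.

\begin{theorem}\label{thm:alg}
Under (A1)--(A4), Algorithm 1 outputs $S$ with probability tending to one. The whole procedure runs in time polynomial in $p$.
\end{theorem}

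In the setting of Corollary \ref{cor}(b), the running time is polynomial in $n$, and $s$ may be far larger than $\sqrt n$.

\section{Conclusions}

For isotropic Gaussian designs and a signal-to-noise ratio of constant order, both the contamination bias and the quadratic sample barrier depend on what the adversary knows. Against support-blind outliers in ultra-high dimension, exact selection is possible at the clean-data order for every $\eps<1/2$, in polynomial time. We have not obtained the sharp constant in the threshold or full asymptotic efficiency. Correlated or unknown design distributions, and the case $\rho\to1$, also remain open.

\appendix
\section{Proof of the theorems}

We take $V=1$. ``W.h.p.'' means with probability tending to one. The constants $c,C>0$ depend only on $\eps$ and $r$, and all $o(1)$ terms are uniform. The norm of a matrix is its operator norm. We use two standard facts.
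\begin{itemize}
\item Hypercontractivity \cite{Ja}: a polynomial of degree $k$ in Gaussian variables has $L^u$ norm at most $(u-1)^{k/2}$ times its $L^2$ norm, for $u\ge2$.
\item Gaussian matrices \cite{DS}: a standard Gaussian $k\times s$ matrix $\Gamma$ satisfies $\|\Gamma^T\Gamma-kI\|\le C\{\sqrt k(\sqrt s+u)+(\sqrt s+u)^2\}$ with probability at least $1-2e^{-u^2/2}$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:transfer}}

For $|x|\le n$ and $k\le3q$, we have $|H_k(x)|\le|E(x+\mathrm iN)^k|\le(2n)^k$. So each product in \eqref{check} is at most $(2n)^{3q}$ in absolute value. W.h.p.\ $S\cap\cC=\emptyset$, and all entries of $U$ and $X^0$ are at most $n$ in absolute value.

Condition on $y^\circ$, $U$, $\pi$ and the columns of $X^0$ in $\cC$. Consider a multi-index that involves a row outside $F$, and whose rows in $F$ pass the first deletion. Its terms with $j\notin S\cup\cC$ are independent and centred, with variance at most $(2n)^{6q}$. By Chebyshev's inequality, they contribute more than $p^{-1/4}/2$ to \eqref{check} with probability at most $4(2n)^{6q}p^{-1/2}$. There are at most $(3n+1)^{3q}$ multi-indices, so w.h.p.\ this happens for none of them. In any check that is performed, the other columns contribute at most $(2n)^{3q+1}/p<p^{-1/4}/2$. Hence only checks within $F$ can fail, and $K=K^*$.

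Now expand $P^2$ in the orthonormal Hermite basis. The constant term is $\|P\|_G^2$. A basis element that involves a row outside $F$ has conditional mean zero. Any other nonconstant element involves at most $3q$ random columns of $W$. If these were drawn with replacement, its mean would be a product of averages that satisfy \eqref{check}. Drawing without replacement changes the mean by at most $18q^2(2n)^{3q}/p$. So its mean is at most $2p^{-1/4}$ in absolute value.

There are at most $(3n^2+1)^{3q}$ basis elements. By the Cauchy--Schwarz inequality and hypercontractivity, the coefficients have absolute sum at most
\[
(3n^2+1)^{3q/2}\|P^2\|_G\le(3n^2+1)^{3q/2}3^{3q/2}\|P\|_G^2\le n^{4q}\|P\|_G^2 .
\]
Since $2p^{-1/4}n^{4q}\le1$, the theorem follows. \qed

\subsection{Screening and pruning}

Until the end of Section \ref{app:alg} we assume (A1)--(A4), and we analyse the procedure with $K^*$ in place of $K$. Put $\delta=\omega/\sqrt n$. The assumptions give
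\[
\log p\le n,\qquad s\le n/\omega^4,\qquad \delta\le\lambda/\omega,\qquad \sigma^2\ge r .
\]
The set $K^*\setminus F$ is independent of $(U,y^\circ)$, and it depends on $X^0$ only through the cells in $E_X\times\cC$. W.h.p.\ each of the three parts has at most $(\eps+o(1))n$ altered rows, $\max_i|y_i^\circ|\le2\sqrt{\log n}$, and the averages of the finitely many powers of $|y_i^\circ|$ used below are bounded.

If $P$ has degree at most $3$, apply Theorem \ref{thm:transfer} to $P^{q/2}$. Hypercontractivity and Markov's inequality give
\begin{equation}\label{tail}
\Pr\big(|P|>\omega(\log n)^{-1/2}\|P\|_G\mid\cF\big)\le2n^{-10}.
\end{equation}
Thus any $n^7$ such polynomials with $\|P\|_G=O(n^{-1/2})$ are w.h.p.\ all $o(\delta)$.

Compute $a$ from $W$ in place of the observed design. Let $W_k$ be column $k$ of $W$ restricted to $K_1$, and define the $\cF$-measurable sets
\[
T_0=\{k:|\langle a,W_k\rangle|>n\lambda\},\qquad T_0'=\Big\{k\in T_0:\sum_{i\in K_1\cup K_2}w_{ik}^2\le3n\Big\}.
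\]

\begin{lemma}\label{lem:screen}
W.h.p.\ this $a$ is the one computed by the procedure, $|T_0|\le n^4$, $S\subseteq T\subseteq S\cup T_0'$ and $\|m\|^2\le8$. Moreover $m_S=\kappa b+\xi$, where $\kappa\in[(1-2\eps)/2,2]$ is $\cF$-measurable and $\|\xi\|_\infty\le\delta$. The vector $\xi$ is linear in $(\gamma_i)_{i\in K_1}$, with Gaussian covariance at most $I/n$.
\end{lemma}

\begin{proof}
\emph{Number of false candidates.} Add one more uniform index to $J$. By Carath\'eodory's theorem, the optimality conditions of the enlarged projection problem hold with at most $n$ nonzero multipliers. So at most $n$ of its $|J|+1$ constraints change the solution when removed. The new index lies in $T_0$ only if its constraint is one of these. By symmetry, $E|T_0|\le pn/(|J|+1)\le n^3$, so w.h.p.\ $|T_0|\le n^4$. Also, w.h.p.\ $J\cap\cC=\emptyset$ and $S$ is disjoint from $J\cup\cC\cup T_0$. On this event the two versions of $a$ coincide.

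\emph{The signal is retained.} Write $a_0=(\operatorname{sign}y_i)_{i\in K_1}$. Then $\|a\|\le\|a_0\|\le\sqrt n$. The optimality conditions give $a_0-a=\sum_{j\in J}\vartheta_jW_j$, with
\[
n\lambda\|\vartheta\|_1=\langle a,a_0-a\rangle\le n/4 .
\]
By \eqref{rep}, $m_S=\kappa b+\xi$ with $\kappa=n^{-1}\sum_{i\in K_1\setminus F}a_iy_i^\circ\le2$ and with $\xi$ as stated. The bound on $\|\xi\|_\infty$ follows from \eqref{tail}. W.h.p.\ $|\sum_{i\in K_1\setminus F}y_i^\circ w_{ij}|\le2\sqrt{n\log p}$ for all $j\notin\cC$. Each clean row adds $|y_i^\circ|$ to $\sum a_{0i}y_i^\circ$, and each altered row adds at least $-|y_i^\circ|$. Hence
\[
\kappa\ge(1-2\eps)\sqrt{2/\pi}-\frac1{2C_0}-o(1)\ge\frac{1-2\eps}2 .
\]
By (A4), $|m_j|>\lambda$ for all $j\in S$. By \eqref{tail}, $\sum_{i\in K_1\cup K_2}x_{ij}^2\le(2+o(1))n$ for these $j$. Thus $T_1=S\cup T_0'$.

\emph{Pruning bounds the norm.} Let $\phi=\sum z_km_kX_k$ at the minimum of \eqref{garrote}. We have $\sum z_km_k^2=\langle a,\phi\rangle/n\le\|\phi\|/\sqrt n$, and the minimum value is at most $0$. Therefore
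\begin{equation}\label{mass}
\|\phi\|\le8\sqrt n,\qquad\sum z_km_k^2\le8,\qquad\sum z_k|m_k|\le8/\lambda .
\end{equation}
In particular $\|m\|^2\le8$.

\emph{Pruning keeps $S$.} Fix $j=\pi(l)$. Let $\phi^j$ be the fit from the same program on the columns $T_0'$ of $W$ and the other $s-1$ relevant columns. It also satisfies \eqref{mass}. Adding the optimality inequalities of the two programs in the variables other than $z_j$ gives $\|\phi-\phi^j\|^2\le\langle\phi-\phi^j,z_jm_jX_j\rangle$. Hence
\[
|\langle X_j,\phi\rangle|/n\le|\langle X_j,\phi^j\rangle|/n+3|m_j| .
\]
The derivative of \eqref{garrote} in $z_j$ is $m_j\langle X_j,\phi\rangle/n-4m_j^2$. So $z_j=1$ as soon as $|\langle X_j,\phi^j\rangle|/n<|m_j|$.

The vector $\phi^j$ is determined by $\cF$, the other columns of $U$ and the other values of $\pi$. Put $\sigma_l^2=\sigma^2+b_l^2$ and $e_i'=e_i+b_lU_{il}$. Given those variables, $e'$ is known and
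\[
U_{il}=b_le_i'/\sigma_l^2+(\sigma/\sigma_l)N_i
\]
with fresh standard Gaussian $N_i$. Also, $\pi(l)$ is uniform on at least $p/2$ values. Apply \eqref{tail} to this one column, at the cost of a factor $2$ in probability. It shows that the $N_i$ and the rows of $F$ contribute at most $\delta$ to $\langle X_j,\phi^j\rangle/n$, w.h.p.\ for all $l$.

The $e_i'$ are independent $N(0,\sigma_l^2)$ variables, independent of $X^0$ and of the other columns of $U$. So w.h.p.\ $|\sum_{i\in K_1\setminus F}e_i'x_{ik}|\le6\sigma_l\sqrt{n\log p}$ for all $l$ and all $k\in T_1\setminus\{j\}$. With \eqref{mass}, we get
\[
|\langle X_j,\phi^j\rangle|/n\le\frac{48|b_l|}{\sigma C_0}+\delta\le\frac{\kappa|b_l|}4+\delta<|m_j| .\qedhere
\]
\end{proof}

Put $v=m_S/\|m_S\|$. Lemma \ref{lem:screen} gives $\|m_S\|\ge c$, $\big\|v-\beta/\|\beta\|\big\|\le C/\omega$ and $|T|\le8/\lambda^2=o(n)$.

\subsection{The structure of the matrices $M$}

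The set $T$ depends on the relevant columns, so we need a bound that is uniform over sparse combinations of false candidates.

\begin{lemma}\label{lem:maurey}
Let $Y_1,\dots,Y_s$ be independent copies of a random vector $Y\in[-\delta,\delta]^k$, where $s\le n$ and $k\le n^4$. For large $n$, with probability at least $1-n^{-2}$, every $u\in\R^k$ satisfies
\[
\sum_l\langle Y_l,u\rangle^2\le C\log n\,\big\{sE\langle Y,u\rangle^2+\delta^2\|u\|_1^2\log^2n\big\}.
\]
\end{lemma}

\begin{proof}
Assume $\|u\|_1=1$. Fix a level $h=2^{-i}\delta$ with $1\le i\le\lceil\log_2n\rceil$, and put $k_h=\lceil C(\delta/h)^2\log n\rceil$. Let $\tilde u$ be the average of $k_h$ independent signed coordinate vectors, each with mean $u$. By Hoeffding's inequality, $|\langle y,u-\tilde u\rangle|>h/4$ has probability at most $n^{-3}$ for each fixed $y\in[-\delta,\delta]^k$. So some value of $\tilde u$ has $|\langle Y_l,u-\tilde u\rangle|\le h/4$ for all $l$, and $P_Y(|\langle Y,u-\tilde u\rangle|>h/4)\le1/n$.

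There are at most $(2k)^{k_h}$ possible values of $\tilde u$. A binomial variable exceeds twice its mean plus $x$ with probability at most $e^{-x}$. Hence, with probability at least $1-n^{-3}$, all these values satisfy
\[
\#\{l:|\langle Y_l,\tilde u\rangle|>3h/4\}\le2sP(|\langle Y,\tilde u\rangle|>3h/4)+Ck_h\log n .
\]
For the value chosen above, the probability on the right is at most $4E\langle Y,u\rangle^2/h^2+1/n$. Thus
\[
h^2\,\#\{l:|\langle Y_l,u\rangle|>h\}\le8sE\langle Y,u\rangle^2+C\delta^2\log^2n .
\]
Sum over the levels. The terms below the lowest level add at most $s\delta^2/n^2$.
\end{proof}

\begin{lemma}\label{lem:M}
Let $\zeta=(\log n)^{-1/2}$. W.h.p., for every $\tau$ there is $\theta\in[-1,1]$ such that
\begin{equation}\label{P}
|((M-\theta I)m_S)_k|\le\zeta|m_k|\quad(k\in T),\qquad\|B\Pi_S-f(\theta)vv^T\|\le C\zeta .
\end{equation}
For at least one $\tau$, we have $\theta\le-(1-2\eps)r/3$.
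\end{lemma}

\begin{proof}
Put $g_i=\one\{|y_i|\le\tau\}$ and
\[
\chi=\frac1n\sum_{i\in K_2\setminus F}g_i(y_i^{\circ2}-1),\qquad\theta=\chi\rho,\qquad \psi_k=\frac1n\sum_{i\in K_2\setminus F}g_iy_i^\circ w_{ik}.
\]
Both $E(1-N^2)_+$ and $E(N^2-1)_+$ equal $0.483\ldots$, so $|\theta|\le1$. For the $\tau$ with $g_i=\one\{|y_i|\le1\}$, they give $\chi\le-0.48(1-2\eps)$. This proves the last claim.

We next show that $|\psi_k|\le C\log n/\sqrt n=o(\delta)$ for all $\tau$ and all $k\in T_0'$. The entries $w_{ik}$ in this sum that lie outside $E_X\times\cC$ are standard Gaussian, and independent of $y^\circ$, $K^*$ and $T_0$. A union bound handles them. For $k\in\cC$ and rows in $E_X$, we have $y_i=y_i^\circ$. Given $X^0$ and the $|y_i^\circ|$, their contributions for the various $\tau$ are the partial sums of one series with independent random signs. L\'evy's and Hoeffding's inequalities handle them.

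\emph{The block on $S$.} Under the Gaussian law, $\Xi=M_{SS}-\chi bb^T$ is an average of independent centred matrices, by \eqref{inv}. Expand it using \eqref{rep}. It consists of two centred Wishart terms, and two rank-one terms formed from $b$ and a centred Gaussian vector with covariance at most $CI/n$. So $\|\Xi\|$ has Gaussian $L^q$ norm at most $C\sqrt{(s+q)/n}$. Now $\operatorname{tr}\Xi^q$ is a sum of squares of polynomials of degree at most $q$. Theorem \ref{thm:transfer} and Markov's inequality give, with probability at least $1-2sn^{-10}$,
\[
\|\Xi\|\le Cn^{10/q}\sqrt{(s+q)/n}\le C/\omega .
\]

\emph{The entrywise bound.} The vector $m_S$ involves only the $\gamma_i$ with $i\in K_1$, and $M$ involves only those with $i\in K_2$. Condition on the former. It follows that $(\Xi m_S)_j$ for $j\in S$, and $(Mm_S)_k-\psi_kb^Tm_S$ for $k\in T_0'$, have Gaussian norm $O(n^{-1/2})$. They have degree at most $3$, so by \eqref{tail} they are $o(\delta)$. So are the entries of
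\[
\chi(b^Tm_S)b-\theta m_S=\chi(b^T\xi)b-\theta\xi .
\]
Since $\delta\le|m_k|/\omega$, the first bound in \eqref{P} follows.

\emph{The cross block.} Let $G=n^{-1}\sum_{i\in K_2}g_ix_{iT}x_{iT}^T$, and let $u$ be supported on $T\setminus S$. By \eqref{rep},
\[
\Pi_SMu=(\psi^Tu)b+\Lambda Y^{(1)}u+Y^{(2)}u .
\]
Here $Y^{(1)}$ and $Y^{(2)}$ have entries $n^{-1}\sum_ig_i\gamma_{il}w_{ik}$ for $l\le s$ and $k\in T_0'$, summed over $K_2\setminus F$ and $K_2\cap F$ respectively. Given $\cF$, the rows of each matrix are i.i.d.\ once $\pi$ is drawn with replacement, which costs $s^2/p$ in total variation. By \eqref{tail}, w.h.p.\ all entries are at most $\delta$ in absolute value, so we may set any other row to zero. By Theorem \ref{thm:transfer}, a row $Y$ has $E[\langle Y,u\rangle^2\mid\cF]\le2u^TGu/n$. Also $\delta\|u\|_1\le\delta\sqrt{|T|}\,\|u\|\le3\|u\|/\omega$. Lemma \ref{lem:maurey} now gives
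\[
\|\Pi_SMu\|^2\le C\zeta^2(u^TGu+\|u\|^2).
\]

\emph{Conclusion.} We have $2I+M\succeq I+G$ and $\|G_{SS}\|\le C$. So the two block bounds give $\|(\Pi_SM-\theta vv^T)u\|^2\le C\zeta^2u^T(2I+M)u$ for all $u\in\R^T$. With $R=(2I+M)^{-1/2}$, this says that $\|B\Pi_S-\theta Rvv^T\|\le C\zeta$. The entrywise bound gives $\|(M-\theta I)v\|\le C\zeta$. Since $(2+t)^{-1/2}$ is Lipschitz on $[-1,\infty)$, the spectral theorem gives $\|Rv-v/\sqrt{2+\theta}\|\le C\zeta$. This proves the second bound in \eqref{P}.
\end{proof}

Call $(\tau,t)$ \emph{correct} if $|t-\theta|\le\eta^2$. By Lemma \ref{lem:M} a correct pair exists, and by \eqref{P} we have $\one_S\in\cP_{\tau,t}$ for every correct pair.

\subsection{Proof of Theorem \ref{thm:main}}

The next lemma gives both the uniqueness of the admissible set and the convergence of Algorithm 1. Write $\operatorname{dist}(A,S)=\|m_A-m_S\|$.

\begin{lemma}\label{lem:round}
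Assume \eqref{P}. Let $z\in\cP_{\tau,t}$ and $\varrho^2=\sum_km_k^2|z_k-\one_S(k)|$. If $|t-\theta|+\varrho=o(1)$, then $A=\{k:z_k\ge1/2\}$ satisfies $\operatorname{dist}(A,S)\le o(1)\varrho$.
\end{lemma}

\begin{proof}
Positive semidefinite matrices satisfy $\|P+Q\|_{(2)}\ge\|P\|+\|Q\|$, as one sees by taking the trace on the span of their leading eigenvectors. Split $Z=Z_S+Z'$, where $Z_S=Z\Pi_S$. By \eqref{P},
\[
\|BZ_SB\|\ge f(\theta)^2v^TZv-C\zeta\ge f(t)^2-o(1).
\]
The second constraint in $\cP_{\tau,t}$ therefore gives
\begin{equation}\label{kyfan}
\|BZ'^{1/2}\|^2=\|BZ'B\|=o(1).
\end{equation}
Put $\Delta=Zm-m_S$. We have $\|Z'^{1/2}m\|\le\varrho$, $\|\Pi_S\Delta\|\le\varrho$ and $|v^T\Delta|\le C\varrho^2$. Hence \eqref{P} and \eqref{kyfan} give $\|B\Delta\|\le o(1)\varrho$.

Put $w=m_A-m_S$. By the definition of $A$, $w^T\Delta\ge\|w\|^2/2$. The first constraint in $\cP_{\tau,t}$ and \eqref{P} give $|((M-tI)\Delta)_k|\le o(1)|m_k|$ for all $k$. Since $|t|\ge c$, it follows that $|w^TM\Delta|\ge c\|w\|^2$.

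On the other hand, $M=R^{-1}B$ and $R^{-1}=B+2R$, with $\|R\|\le1$. The vector $w$ is supported on $S\cup\{k:z_k\ge1/2\}$, so $\|Bw\|\le C\|w\|$ by \eqref{P} and \eqref{kyfan}. Thus $|w^TM\Delta|\le C\|w\|\,\|B\Delta\|$. The two bounds give $\|w\|\le o(1)\varrho$.
\end{proof}

\begin{lemma}\label{lem:test}
W.h.p.\ $D(S)\le1/2$, and every nonempty $A\subseteq T$ with $D(A)\le1/2$ satisfies $v^Tm_A\ge c\|m_A\|$.
\end{lemma}

\begin{proof}
Let $D_0$ be $D(S)$ with $b/\|b\|$ in place of $v$, and let $\bar D$ be its Gaussian mean. A row of $F$ adds at most $1/n$ to $\bar D$. The rows of $E_X\cup E_Y$ add at most their proportion in the third part plus $o_P(1)$, by the law of large numbers for the $y_i^\circ$. A clean row adds at most $\eta_0/n$, by the choice of $\ell$. So $\bar D\le1/2-\eta_0+o_P(1)$.

The quantity $D(S)\{\|m_S\|/(\kappa\|b\|)\}^{2\ell}$ is a polynomial of degree $4\ell\le q$. Under the Gaussian law, $\xi$ is independent of the third part and $\|\xi\|\to0$ in every $L^u$. So this polynomial is within $o(1)$ of $D_0$ in Gaussian norm, and $D_0$ has Gaussian variance $O(1/n)$. Theorem \ref{thm:transfer} gives $D(S)=\bar D+o_P(1)$.

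For the second claim, consider the clean rows of the third part with $|y_i^\circ|\le Lc_1$. W.h.p.\ there are at least $(1/2+\eta_0-o(1))n$ of them. Condition on $y^\circ$, $\pi$, $K^*$, $J$, the split and the first two parts. These determine $T$ and $m$. For a unit vector $u$, the projections $u^Tx_i$ of these rows are independent, with laws $N(y_i^\circ u^T\beta,\,1-(u^T\beta)^2)$. Their $2\ell$-th powers are nonnegative, have bounded second moments, and have means at least $\{1-(u^T\beta)^2\}^\ell EN^{2\ell}$. Sums of such variables have sub-Gaussian lower tails. So for $u=m_A/\|m_A\|$,
\[
D(A)\ge(1/2+\eta_0)\{1-(u^T\beta)^2\}^\ell-\eta_0/2
\]
holds whenever $\widehat\mu\ge c_1$, except with probability $e^{-cn}$. There are $2^{o(n)}$ sets $A$. Thus w.h.p.\ $D(A)\le1/2$ implies $|u^T\beta|\ge c$. Since $v^Tm_A\ge0$, the claim follows.
\end{proof}

\paragraph{Part (a).} The set $S$ is admissible by Lemmas \ref{lem:M} and \ref{lem:test}. Let $A$ be admissible, with $\one_A\in\cP_{\tau,t}$, and put $u=m_A/\|m_A\|$. By Lemma \ref{lem:test}, $u^Tv\ge c$. Since $u^Tv\le\|m_A\|/\|m_S\|$, we also have $\|m_A\|\ge c$.

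It follows that $\|(M-tI)u\|=o(1)$, and we know that $\|(M-\theta I)v\|=o(1)$. Computing $u^TMv$ in both ways gives $t=\theta+o(1)$. Since $f$ is Lipschitz on $[-1,\infty)$, we also have $\|Bu-f(t)u\|=o(1)$. Apply $\Pi_S$, and use \eqref{P} and $|f(t)|\ge c$, to get
\[
\|\Pi_Su-(u^Tv)v\|=o(1).
\]
The vector $u$ vanishes on $S\setminus A$, so $\|m_{S\setminus A}\|=o(1)$. The argument for \eqref{kyfan} now gives $\|B\Pi_{A\setminus S}\|=o(1)$. Therefore
\[
|f(t)|\,\|\Pi_{A\setminus S}u\|\le\|\Pi_{A\setminus S}Bu\|+o(1)=o(1).
\]
Hence $\operatorname{dist}(A,S)=o(1)$. Lemma \ref{lem:round} with $z=\one_A$ gives $\operatorname{dist}(A,S)\le o(1)\operatorname{dist}(A,S)$, so $A=S$.

\paragraph{Part (b).} W.h.p.\ $\widehat v=v$. Theorem \ref{thm:transfer} gives $E[\|\xi\|^2\mid\cF]\le2s/n$, and $\kappa\|b\|\ge c$.

\paragraph{Part (c).} Now $y_i=y_i^\circ$ for $i\notin F$. Put
\[
Q_1=\frac1n\sum_{i\in K_2\setminus F}h_i(1-y_i^2),\qquad Q_2=\frac1n\sum_{i\in K_2\setminus F}h_iy_i^2 .
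\]
The numbers $h_i$ and $h_iy_i$ are bounded and $\cF$-measurable. By \eqref{inv} and Theorem \ref{thm:transfer},
\begin{align*}
\frac1n\sum_{i\in K_2}h_i\{\|m_S\|^2-(x_{iS}^Tm_S)^2\}&=(b^Tm_S)^2Q_1+O_P(n^{-1/2}),\\
\frac1n\sum_{i\in K_2}h_iy_i\,x_{iS}^Tm_S&=(b^Tm_S)Q_2+O_P(n^{-1/2}).
\end{align*}
Indeed, each remainder is a polynomial of degree at most $4$ with Gaussian norm $O(n^{-1/2})$.

For $h(y)=e^{-y^2/(2\mu^2)}$, integration by parts gives $\mu^2E[h(N)(1-N^2)]=E[h(N)N^2]$. So for fixed $\mu\in[c_1,c_2]$, both $\mu^2Q_1-Q_2$ and its derivative in $\mu$ are centred, with variance $O(1/n)$. Integrating the derivative shows that $\mu^2Q_1-Q_2=O_P(n^{-1/2})$ uniformly in $\mu$, and hence at $\widehat\mu$. Also $Q_2\ge c$ w.h.p. Therefore $\widehat\beta=\{\beta^Tv+O_P(n^{-1/2})\}v$. Finally,
\[
\|\beta-(\beta^Tv)v\|\le\|b-m_S/\kappa\|=\|\xi\|/\kappa=O_P(\sqrt{s/n}),
\]
and $\sigma\ge\sqrt r$. \qed

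\subsection{Proof of Theorem \ref{thm:alg}}\label{app:alg}

By Theorem \ref{thm:main}(a), it suffices to show that one run ends at $S$. Take a correct pair $(\tau,t)$, and let $z$ be the maximizer in the first step of Algorithm 1.

By \eqref{P}, $\|B\Pi_SB\|_{(d)}\le1+Cd\zeta\le2$. So raising $z_j$ to $1$ for all $j\in S$ increases the penalty by at most $2\eta$. Optimality gives $\sum_{j\in S}(1-z_j)m_j^2\le2\eta$, and hence $v^TZv\ge1-C\eta$.

Comparison with $z=0$ gives $\|BZB\|_{(d)}\le8/\eta$. So every eigenvalue of $BZB$ outside $\mathcal U$ is at most $8\eta^2$. It follows that $BZv=(BZ^{1/2})Z^{1/2}v$ is within $3\eta$ of $\mathcal U$. By \eqref{P}, $BZv$ is within $C\zeta$ of $f(\theta)(v^TZv)v$. Thus $m_S$ is within $C\eta$ of $\mathcal U$, and some net point $u$ has $\|u-m_S\|\le C\eta$. Its starting set satisfies
\[
\operatorname{dist}(A,S)\le2\|u-m_S\|\le C\eta .
\]

In each iteration $\one_S$ is feasible. By the triangle inequality, the minimizer has $\varrho^2\le2\operatorname{dist}(A,S)^2$. Lemma \ref{lem:round} shows that the iteration at least halves $\operatorname{dist}(A,S)$. After $\lceil\log n\rceil$ iterations, $\operatorname{dist}(A,S)<n^{-1/2}<\lambda$. Every $|m_k|$ exceeds $\lambda$, so $A=S$. The running time was bounded in Section \ref{sec:alg}. \qed

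\subsection{Proof of Proposition \ref{prop}}

(a) Reveal all positions except that of the smallest coefficient. There remain $p-s+1$ equally likely hypotheses. Their pairwise Kullback--Leibler divergences equal $3n\min_lb_l^2/\sigma^2\le\frac3{16}\log p$. By Fano's inequality, the error probability stays bounded away from zero.

(b) Let $F$ be a random half of the rows. Fill it with data from \eqref{lrm}, with the same $b$ and $\sigma$ and an independent support. The two supports are exchangeable given the data, and they differ w.h.p. So the success probability is at most $1/2+o(1)$.

(c) Start from $b$ and choose a uniform column $k$, which w.h.p.\ lies outside $S$. Add $(2b_*/\eps)x_{ik}$ to each response independently with probability $\eps/2$. W.h.p.\ at most $3\eps n$ rows change. Compare this with clean data from $(b,b_*)$, with $b_*$ at position $k$.

Given $x_i$, the first law is the second one with a random shift $\sigma\Theta$, where $E\Theta=0$ and $|\Theta|\le\kappa_i:=2b_*|x_{ik}|/(\eps\sigma)$. If $\Theta'$ is an independent copy of $\Theta$, the chi-square divergence is $Ee^{\Theta\Theta'}-1$. This is at most $\kappa_i^4$ when $\kappa_i\le1$. So the squared Hellinger distance is always at most $2\kappa_i^4$. Averaged over $x_i$ and summed over the rows, it is $O(nb_*^4/\sigma^4)=o(1)$. The two samples are therefore asymptotically indistinguishable, while their supports have different sizes. \qed

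\end{document}
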